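# The Time–Approximation Staircase in Online Processing of Influence Maximization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An algorithm for *online processing of influence maximization* (OPIM) may be paused at any moment, and must then return $k$ seeds together with an approximation guarantee. How good can that guarantee be after $t$ steps, when $t$ is too small to read the network? The known upper and lower bounds can differ by a factor polynomial in $k$.

This paper determines the best worst-case guarantee under the independent cascade and linear threshold models, for graphs with $n$ nodes and $m\ge n$ edges that are stored as arrays of incoming edges. At constant confidence, our bounds match within a factor $O(\log n)$ for every $k$ and every $k\le t\le n+m$. They match within a constant factor when the guarantee is polynomially small and $k$ exceeds an absolute constant. For $k\ge\sqrt n$, the answer is

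$$\max_{j\ge0}\ \min\Big\{\Big(\frac t{n+m}\Big)^{j/(j+1)},\ \Big(\frac kn\Big)^{1/(j+1)}\Big\}.$$

This curve is a staircase: there are stretches in which a polynomial increase in time improves the best guarantee by only a constant factor. Our algorithm reweights nodes multiplicatively and has no greedy step. Our lower bound is unconditional. Under the independent cascade model, we also show that even full knowledge of the topology can move the plateaus by at most two steps, up to a logarithmic factor.

**KEYWORDS:** Influence Maximization; Online Processing Algorithm; Sublinear Time

## 1 INTRODUCTION

A viral marketing campaign recruits a few users of a social network and relies on them to reach many more. Kempe et al. [7] model the choice of these users as *influence maximization*: given a graph with $n$ nodes and $m$ edges, find $k$ seeds whose expected cascade is largest. On a large network, a user may want an answer long before such a computation ends. Borgs et al. [2] give the first algorithm that can be interrupted. Tang et al. [12] develop this idea into *online processing of influence maximization* (OPIM), where the goal is to make the guarantee available at each moment as large as possible.

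How large it can be has remained unknown. Write $M=n+m$. Seddighin [11] and Zhang [15] recently showed that the ratio $1-1/e-\varepsilon$ is attainable in time nearly linear in $M$ for every $k$. What remains is the period $t\le M$, before the graph has been read, which is when an early answer is most useful. Here Borgs et al. obtain ratio $\alpha$ in time $O(\alpha kM\log n)$, and prove that time $\Omega(\alpha M/q)$ is necessary, where $q=\min\{k,1/\alpha\}$. The two bounds are a factor $kq\log n$ apart, and to our knowledge neither has been improved.

We show that neither is tight in general. For $k/n<\alpha\le1/2$, the right time scale is

$$T(\alpha)=\frac{\alpha M}{q^{1/j}},\qquad\text{where}\quad j=\Big\lceil\frac{\ln (n/(kq))}{\ln(1/\alpha)}\Big\rceil. \tag{1}$$

Specifically, suppose that the graph is stored as arrays of incoming edges. Then time $O(k+T(\alpha))$ suffices for ratio $\Omega(\alpha/j)$, provided that $k$ exceeds an absolute constant. Conversely, no algorithm that reads $T(\alpha)$ entries can guarantee more than $O(\alpha)$. The lower bound of [2] is the case $j=1$.

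The rounding in (1) cannot be removed, and it produces plateaus. Table 1 gives an example. The best guarantee reaches $n^{-1/4}$ in the time needed to write down the seeds, and then stays at that order until $t=n^{5/8}$. It is also polynomially larger than $t/M$, the fraction of the graph that has been read.

**Table 1: Orders of magnitude for $k=\sqrt n$ and $m=\Theta(n)$.**

| Time $t$ | $n^{1/2}$ | $n^{5/8}$ | $n^{3/4}$ | $n^{7/9}$ | $n^{5/6}$ |
|---|---|---|---|---|---|
| Previous guarantee (the trivial $k/n$) | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| Fraction of the graph read | $n^{-1/2}$ | $n^{-3/8}$ | $n^{-1/4}$ | $n^{-2/9}$ | $n^{-1/6}$ |
| **Optimal guarantee (this paper)** | $n^{-1/4}$ | $n^{-1/4}$ | $n^{-1/6}$ | $n^{-1/6}$ | $n^{-1/8}$ |
| Previous impossibility bound [2] | $n^{-1/4}$ | $n^{-3/16}$ | $n^{-1/8}$ | $n^{-1/9}$ | $n^{-1/12}$ |

Our contributions are as follows.

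1. We give an OPIM algorithm whose guarantee follows the staircase within $O(\log n)$ for every $k$, at confidence $2/3$. When $k=\Omega(\log(1/\delta))$, the confidence can be raised to $1-\delta$ at a further loss of $O(\log^2(1/\delta))$. (Section 4)
2. We prove that no algorithm working on arrays of incoming edges can exceed the staircase by more than an absolute constant, whatever its computational power. (Section 5)
3. Under the independent cascade model, we prove a slightly weaker bound for algorithms that know the whole topology and may inspect any edge. When $j\ge3$ in (1), they can guarantee only $O(\alpha\log n)$ with $\alpha M/q^{1/(j-2)}$ probes. (Section 6)

## 2 PRELIMINARIES

### 2.1 Influence Maximization

Let $G=(V,E)$ be a directed graph with $n\ge2$ nodes and a probability $p(u,v)$ on each edge. Let $d_v$ be the in-degree of $v$. We use the live-edge form of the two standard models [7].

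- *Independent cascade (IC).* Each edge $\langle u,v\rangle$ is live independently with probability $p(u,v)$.
- *Linear threshold (LT).* The probabilities entering a node sum to at most 1. Each node $v$ independently makes at most one incoming edge live, choosing $\langle u,v\rangle$ with probability $p(u,v)$.

The *spread* $\sigma(S)$ is the expected number of nodes reachable from $S$ along live edges. It is monotone and subadditive. Let $S^o$ be an optimal set of $k$ nodes, and let $\mathrm{OPT}=\sigma(S^o)$. The *ratio* of $S$ is $\sigma(S)/\mathrm{OPT}$. Any $k$ distinct nodes have ratio at least $k/n$, so we always pad a seed set to size $k$.

### 2.2 Problem Definition

As in [12], an OPIM algorithm paused at a given time $t$ returns a seed set and a number $\alpha_t$. With probability at least $1-\delta$, the ratio of that set must be at least $\alpha_t$. We ask for the largest $\alpha_t$ that can be ensured on all graphs with $n$ nodes and at most $m$ edges, where $n\le m\le n^2$.

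In sublinear time the representation of the graph matters. Except in Section 6, we use the *array model*. The edges lie in one array, grouped by head, and each entry holds a tail, a head and a probability. A second array holds the offset of each group. A *probe* reads one entry, so a uniformly random edge costs one probe. Arithmetic and random draws take unit time, and working arrays are initialized lazily. We do not charge for computing parameters that depend only on $n,m,k,\delta$.

For $0<t\le M$, put $\phi=t/M$. For $j\ge1$, define the $j$-th *ramp* and the $j$-th *plateau* by

$$\rho_j(t)=\min\{\phi^{j/(j+1)},\ \phi k^{1/j}\},\qquad \pi_j=\min\{(k/n)^{1/(j+1)},\ (k^2/n)^{1/j}\}.$$

Let $\pi_0=k/n$ and $J=\lceil\log_2n\rceil$. The *staircase* is

$$A(t)=\max\Big\{\pi_0,\ \max_{1\le j\le J}\min\{\rho_j(t),\pi_j\}\Big\}. \tag{2}$$

The next lemma collects its elementary properties. Proofs omitted from the main text are in Appendix A.

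**Lemma 2.1.**

*(a) Let $j\ge1$, $0<\alpha\le1$ and $q=\min\{k,1/\alpha\}$. Then $\alpha\le\rho_j(t)$ if and only if $\alpha q^{-1/j}\le\phi$, and $\alpha\le\pi_j$ if and only if $\alpha^j\le kq/n$. Both statements also hold with the inequalities reversed.*

*(b) We have $\phi\le\rho_j(t)\le k\phi$ and $\pi_j\ge k/n$. For $C\ge1$, we have $\rho_j(t/C)\ge\rho_j(t)/C$.*

*(c) If $A(t)<1/2$, then $\max\{\rho_j(t),\pi_{j-1}\}\le A(t)$ for some $j\ge1$.*

*(d) If $A(t)\le n^{-\varepsilon}$, then only the indices $j\le\lceil1/\varepsilon\rceil$ are needed in (2).*

*(e) If $k\ge\sqrt n$, the formula in the abstract is within a factor 2 of $A(t)$.*

By (a), the index $j$ in (1) satisfies $\pi_{j-1}<\alpha\le\pi_j$ and $\rho_j(T(\alpha))=\alpha$.

## 3 EXISTING SOLUTIONS REVISITED

### 3.1 Reverse Influence Sampling

A *reverse search* puts a uniformly random node in a queue. It repeatedly removes a node $v$ from the queue and *expands* it: in $O(d_v+1)$ time, it samples the live edges entering $v$ and enqueues their undiscovered tails. The nodes found form a random *reverse reachable (RR) set* $R$, which we order by removal time.

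**Lemma 3.1 ([2, 14]).** *Under IC and LT, $\sigma(S)=n\Pr[S\cap R\neq\emptyset]$ for every fixed $S\subseteq V$.*

### 3.2 Existing Algorithms for OPIM

Borgs et al. [2] run greedy maximum coverage on the RR sets generated so far, and supplement it with a node sampled from those sets. The revised version of their paper proves a guarantee of $\Omega(\phi/(k\log n))$ with probability $3/5$.

Tang et al. [12] select seeds from one collection of RR sets and evaluate them on a second. This gives an instance-specific guarantee that is far better on real networks. It gives no worst-case guarantee in sublinear time, however. On a directed cycle with unit probabilities, the first RR set alone takes $n$ steps.

### 3.3 Budget-Independent Algorithms

The algorithms of [11, 15] remove the factor $k$ by cutting reverse searches short. They still estimate spreads, and so they draw enough RR sets for a typical optimal seed to appear many times. On a ramp of the staircase there may be time for a typical optimal seed to appear only about $q^{-1/j}$ times in expectation. Most optimal seeds are then never seen, and a different method is needed.

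## 4 OUR SOLUTION

### 4.1 Overview

The following informal calculation explains (1). Suppose that each optimal seed is visited $D\ll1$ times in expectation. Ordinary nodes are visited at most about $\alpha D$ times, since otherwise random seeds would already have ratio $\alpha$. The searches therefore cost about $\alpha DM$. Now keep the nodes visited $j$ times. They include a fraction $D^j$ of the optimal seeds, which is enough if $D^j=1/q$. They also include $n(\alpha D)^j$ ordinary nodes, which fit in the budget if $\alpha^j\le kq/n$.

This calculation ignores overlapping influence, uneven degrees and very large RR sets. Algorithm 1 handles all three with one weight function,

$$\mu(v)=\frac{d_v+1}{M}+\frac{b^{-c_v}}{n},$$

where $c_v$ counts the expansions of $v$ and $b\in(0,1)$ is a parameter. We write $\mu(U)=\sum_{v\in U}\mu(v)$. The weights decide when a search is abandoned, when the run ends, and which seeds are drawn.

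**Algorithm 1: Reweight$(b,s)$**

```
1  c_v ← 0 for all v;  z ← 0;  draw u uniformly from [0, b);
2  repeat ⌊bM⌋ times
3      start a reverse search; for each node v removed from its queue do
4          with probability 1 − exp(−s·μ(v)), abandon this search;
5          if z ≤ u < z + μ(v) then y ← v;
6          if z + μ(v) > b then go to Line 8;            // overflow
7          z ← z + μ(v);  c_v ← c_v + 1;  expand v;
8  X ← 3s independent draws from μ/μ(V);
9  return X, together with y if it was set;
```

Initially $\mu(V)=2$. When Line 7 adds $\mu(v)$ to $z$, it adds at most $\mu(v)/b$ to $\mu(V)$. Hence $\mu(V)\le3$ throughout. For the final weights and every $U\subseteq V$, this gives

$$\Pr[X\cap U\ne\emptyset\mid\mu]\ge1-e^{-s\mu(U)}. \tag{3}$$

**Time Complexity.** Since $d_v+1\le M\mu(v)$ and $z\le b$, the searches take $O(bM)$ time. The distribution in Line 8 is a mixture of a uniform node, the head of a uniform edge, and an explicit list of at most $bM$ weight increments. With an alias table for the list, a run takes $O(bM+s)$ time in the worst case.

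### 4.2 Derivation of the Guarantee

**Theorem 4.1.** *Let $0<\delta\le1/3$, $r=\lceil72\ln(1/\delta)\rceil$ and $k\ge4r$. Let $j\ge1$, $0<\alpha\le\pi_j$ and $q=\min\{k,1/\alpha\}$. Run Algorithm 1 independently $r$ times, with*

$$s=\Big\lfloor\frac k{4r}\Big\rfloor,\qquad b=\frac{\alpha q^{-1/j}}{8r}.$$

*This takes $O(k+\alpha q^{-1/j}M)$ time and returns at most $k$ nodes in total. Under IC and LT, their padded union has ratio at least $\beta=\alpha/(19200\,jr^2)$ with probability at least $1-\delta$.*

The bounds on time and size are immediate. We analyze one run. Since $s\ge k/(8r)$, Lemma 2.1(a) gives

$$sb^{-j}/n\ge kq\alpha^{-j}/n\ge1. \tag{4}$$

Let $\lambda=\beta\cdot\mathrm{OPT}$. We assume $\lambda>k$, as otherwise padding suffices. Call $v$ *light* if $\sigma(\{v\})<\lambda$ and *heavy* otherwise, and let $V_\lambda$ be the set of light nodes. Call the final weights *rich* if $\Pr[\sigma(X)\ge\lambda\mid\mu]\ge1/3$.

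For the analysis only, let $N$ be an independent Poisson variable with mean

$$\theta=\frac{4kn}{\mathrm{OPT}}\cdot jq^{-1/j}.$$

The run is *complete* if it performs its first $N$ searches without overflow. We treat incomplete and complete runs in turn.

**Incomplete Runs.** For a fresh RR set $R$, define

$$F(\mu)=n\,\mathbb E\big[1-e^{-s\mu(R\cap V_\lambda)}\big].$$

Weights never decrease during a run, so neither does $F(\mu)$.

**Lemma 4.2.** *If the final weights are not rich, then $F(\mu)\le3\lambda$.*

*Proof.* Fix $\mu$. By (3) and Lemma 3.1, $F(\mu)\le\mathbb E[\sigma(X\cap V_\lambda)]$. Read the draws of $X$ in order and collect the light ones into blocks, closing a block once its spread reaches $\lambda$. Every block has spread below $2\lambda$. When a block begins, the remaining draws are independent and number at most $3s$. Since $\mu$ is not rich, the block closes with probability below $1/3$. The expected number of blocks, including the last open one, is thus at most $3/2$. Subadditivity gives the claim. □

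**Lemma 4.3.** *With probability at most $1/24$, the run is incomplete, its final weights are not rich, and it returns no heavy node $y$.*

*Proof.* Consider a search that starts with weights $\mu$ and has RR set $R=(v_1,v_2,\dots)$. Its *load* is the total weight of the light nodes that pass Line 4, computed as if overflow did not interrupt it. Node $v_i$ passes with probability $e^{-s\mu(\{v_1,\dots,v_i\})}$. As in the prefix-integral bound of Zhang [15], the expected load given $R$ is at most

$$\sum_{i:\,v_i\in V_\lambda}\mu(v_i)\,e^{-s\mu(\{v_1,\dots,v_i\}\cap V_\lambda)}\le\int_0^{\mu(R\cap V_\lambda)}e^{-sx}\,dx .$$

Averaging over $R$, the expected load is at most $F(\mu)/(ns)$.

Among the first $N$ searches, consider those that are started with $F(\mu)\le3\lambda$, and let $Z$ be their total load. Then $\mathbb E[Z]\le3\theta\lambda/(ns)$.

Suppose that overflow occurs within the first $N$ searches and the final weights are not rich. By Lemma 4.2, every search of the run contributes to $Z$. The intervals $[z,z+\mu(v))$ examined in Line 5 cover $[0,b)$, and those of light nodes have total length at most $Z$. The searches do not depend on $u$. Hence this case occurs together with a light $y$ with probability at most $\mathbb E[Z]/b$.

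The only other way to be incomplete is $N>bM$, which has probability at most $\theta/(bM)$. Using $k/\mathrm{OPT}<\beta$ and $n\le M$, the total is at most

$$\frac{3\theta\lambda}{nsb}+\frac{\theta}{bM}\le(768r^2+32r)\frac{j\beta}{\alpha}\le\frac1{24}.\qquad□$$

**Complete Runs.** The optimal seeds may contribute very unequally, so we first cut their contribution into equal parts. Attach an independent uniform real number to $R$, so that events can be split in any proportion.

Write $S^o=\{o_1,\dots,o_k\}$. Let $w_i/n$ be the probability that $o_i$ is the member of $S^o\cap R$ with the smallest index. Then $\sum_iw_i=\mathrm{OPT}$. From the $i$-th of these events, cut $\lfloor2kw_i/\mathrm{OPT}\rfloor$ disjoint parts of probability $\mathrm{OPT}/(2kn)$ each. This yields at least $k$ parts in all. Keep $k$ of them, $E_1,\dots,E_k$, and call them *shares*. Each share $E_a$ has an *owner* in $S^o$, which belongs to $R$ whenever $E_a$ occurs.

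Call $E_a$ *secured* if $\mathbb E[1-e^{-s\mu(R)}\mid E_a]>1/2$ for the current weights. A secured share remains secured.

**Lemma 4.4.** *With probability at least $1/12$, the run is incomplete or its final weights are rich.*

*Proof.* A search with RR set $R$ avoids abandonment with probability $e^{-s\mu(R)}$, where $\mu$ denotes the weights at its start. Before each search, we may therefore choose a sub-event of each $E_a$ with two properties:

- it has conditional probability exactly $\mathrm{OPT}/(4kn)$ given the past;
- if $E_a$ is not yet secured, the search is not abandoned on this sub-event.

The search *hits* $E_a$ if the sub-event occurs. After the run ends, continue with fictitious searches so that hits remain defined.

Each search hits at most one share, with probabilities that do not depend on the past. Since $N$ is Poisson, the numbers of hits on the $k$ shares in the first $N$ searches are independent Poisson variables with mean $jq^{-1/j}$.

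A Poisson variable with integer mean $j$ has median $j$. Keeping each of its points with probability $q^{-1/j}$ shows that a share receives at least $j$ hits with probability at least $1/(2q)$. The number $h$ of such shares is binomial, with mean at least $k/(2q)\ge1/2$. By the Paley–Zygmund inequality,

$$\Pr\big[h\ge\tfrac12\mathbb E[h]\big]\ge\frac14\cdot\frac{\mathbb E[h]}{1+\mathbb E[h]}\ge\frac1{12}.$$

On this event, $h\ge k/(4q)\ge\alpha k/4$.

Suppose also that the run is complete. Then each of these $h$ shares is secured at the end. Indeed, if one were not, its owner $o$ would have been expanded $j$ times. By (4) we would have $s\mu(o)\ge1$, which secures the share because $1-1/e>1/2$.

Let $U$ be the union of the shares secured at the end, so $\Pr[U]\ge\alpha\,\mathrm{OPT}/(8n)$. By (3), the quantity $\Pr_R[X\cap R\ne\emptyset\mid U]$ has mean at least $1/2$ over $X$. It lies in $[0,1]$, so it is at least $1/4$ with probability at least $1/3$. In that case $\sigma(X)\ge\alpha\,\mathrm{OPT}/32\ge\lambda$. Thus the final weights are rich. □

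*Proof of Theorem 4.1.* By Lemmas 4.3 and 4.4, with probability at least $1/24$ the final weights are rich or $y$ is heavy. One run therefore has spread at least $\lambda$ with probability at least $1/72$. All $r$ runs fail with probability at most $e^{-r/72}\le\delta$. □

### 4.3 Putting It Together

For very small budgets we use a variant of the method of Borgs et al. [2].

**Lemma 4.5.** *In $O(t+1)$ time, one can find a node that has ratio $\Omega(\phi/(k\log n))$ with probability at least $2/3$.*

**Theorem 4.6.** *Under IC and LT in the array model, there is an OPIM algorithm that, when paused at any given time $t\le M$, answers in $O(k)$ further steps and has the following guarantees.*

*(i) For every $k$ and for $\delta=1/3$, it reports $\alpha_t=\Omega(A(t)/\log n)$.*

*(ii) If $\delta\le1/3$ and $k\ge4\lceil72\ln(1/\delta)\rceil$, it reports $\alpha_t\ge k/n$ and*

$$\alpha_t=\Omega\Big(\max_{1\le j\le J}\frac{\min\{\rho_j(t),\pi_j\}}{j\ln^2(1/\delta)}\Big).$$

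*Proof.* Work in stages with budgets $t_i=\min\{2^ik,M\}$, for $i\ge0$. For (ii), stage $i$ chooses $j$ to maximize $\min\{\rho_j(t_i),\pi_j\}/j$. It applies Theorem 4.1 with $\alpha=\min\{\rho_j(t_i),\pi_j\}$ and records the guarantee $\max\{\beta,k/n\}$. By Lemma 2.1(a), the stage fits in a fixed allotment of $O(t_i)$ steps.

When paused, the algorithm returns the result of the last stage whose allotment has ended, finishing stage 0 first if necessary. This stage depends only on $t$ and has $t_i=\Omega(t)$. Lemma 2.1(b) then gives (ii).

Part (i) follows from (ii) when $k\ge320$. For $k<320$, use Lemma 4.5 in each stage, and note that $A(t)\le\max\{k/n,k\phi\}$. □

**Discussions.** The reported guarantee depends only on $n,m,k,t,\delta$, and we have not optimized its constants. To keep the instance-specific guarantees of [12], one can interleave the two algorithms and return the answer with the larger reported value. This doubles the time and adds the two failure probabilities.

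## 5 A MATCHING LOWER BOUND

Both of our lower bounds make information expensive by hiding one relevant edge in a long list, a device from [2].

**Lemma 5.1.** *Suppose that the input contains lists of length $d$, each with one* key *at a uniformly random position. Suppose that these positions are independent of one another and of the rest of the input. Suppose also that the answer to a probe depends only on the rest of the input, the entry probed, and whether that entry is a key. Then $t$ adaptive probes find at most $4t/d$ keys in expectation.*

*Proof.* At most $2t/d$ keys are found in lists that have already received $d/2$ or more probes. Any other probe finds a new key with conditional probability at most $2/d$. □

**Theorem 5.2.** *There is an absolute constant $C$ such that the following holds for $n\le m\le n^2$, $t\le M$ and $j\ge1$. For every algorithm that makes at most $t$ probes in the array model, there is a graph with $n$ nodes and at most $m$ edges on which, with probability at least $0.9$, its ratio is at most*

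$$C\max\{\rho_j(t),\pi_{j-1}\}.$$

*This holds under both IC and LT. In particular, it holds with the bound $C\cdot A(t)$.*

*Proof.* The last sentence follows from Lemma 2.1(c). Let $\alpha=\max\{\rho_j(t),\pi_{j-1}\}$, $\gamma=10^{-7}$ and $C=6/\gamma$. We may assume $\alpha\le\gamma/2$. We may also assume $\phi\ge1/n$, since raising $\phi$ to $1/n$ does not change $\alpha$, by Lemma 2.1(b). Put

$$g=\lfloor\gamma/\alpha\rfloor,\quad q=\min\{k,1/\alpha\},\quad\bar q=\min\{k,g\}\le q,\quad L_0=\frac n{12jk}.$$

We claim that

$$(\phi/\alpha)^j\le1/\bar q,\qquad (2g)^{j-1}/L_0\le48\gamma/\bar q,\qquad g\le L_0. \tag{5}$$

The first inequality follows from Lemma 2.1(a). For $j=1$, the other two follow from $k/n\le\alpha\le\gamma/g$. For $j\ge2$, Lemma 2.1(a) gives $k/n\le\alpha^{j-1}/q$. Hence $(2g)^{j-1}/L_0\le12j(2\gamma)^{j-1}/q\le48\gamma/\bar q$, which also implies $g\le L_0$.

**The Graph.** Let $\ell=2j$, $L=\lfloor L_0\rfloor$ and $d=\max\{1,\lfloor m/(3n)\rfloor\}\ge M/(7n)$. There are $k$ groups of $L$ *centers*. One uniformly random center in each group is *special* and has $\ell g$ *seats*. Every other center has $\ell$ seats. By (5), the total number of seats, $K_0=k\ell(L-1+g)$, lies in $[n/12,n/3]$.

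Match $K_0$ *leaves* to the seats uniformly at random, and add $d$ *filler* nodes. Each leaf has $d$ incoming edges, one of which is a uniformly random key. The key comes from the center of the leaf's seat and has probability 1. At any other position $i$, the edge comes from filler $i$ and has probability 0. Isolated nodes bring the total to $n$, and there are at most $m$ edges. The offset array is not random.

IC and LT agree on this graph, and $\mathrm{OPT}\ge k\ell g$. A seed set with $Y$ special centers has spread at most $k(\ell+1)+Y\ell g$. Its ratio is thus at most $2/g+Y/k$. Since $3/g\le C\alpha$, it suffices to show that $\Pr[Y>k/g]\le0.1$. Averaging then gives one fixed graph.

**Reduction to a Sample.** Generate the matching from a uniformly random ordering of the seats, giving the next seat to a leaf when its key is found. Let $\psi=13440\phi\le1$, and let $K$ be an independent $\mathrm{Bin}(K_0,\psi)$ variable. The first $K$ seats form a sample that contains each seat independently with probability $\psi$.

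By Lemma 5.1, at most $28\phi n$ keys are found in expectation. So more than $560\phi n$ are found with probability at most $0.05$. Since $\mathbb E[K]\ge1120\phi n\ge1120$, Chebyshev's inequality gives $\Pr[K<560\phi n]\le0.004$.

Modify the algorithm to return the empty set if it finds more than $K$ keys. This changes its output with probability at most $0.054$. The output now depends only on the centers of the sampled seats, in order, and on independent randomness.

**What the Sample Reveals.** Let $c_v$ be the number of sampled seats of center $v$. A special center has $c_v\ge j$ with probability at most

$$\binom{\ell g}{j}\psi^j\le(2eg\psi)^j\le(0.01\,\phi/\alpha)^j\le0.01/\bar q.$$

Now consider a center $v$ with $c_v<j$. Given the counts, the order of the sample is uniform and the groups are independent. If another center of its group has count above $\ell$, then $v$ is not special. Otherwise, the posterior probability that a center $x$ of the group is special is proportional to $\binom{\ell g}{c_x}/\binom{\ell}{c_x}$. This quotient is at least 1 for every $x$, and at most $(2g)^{j-1}$ for $x=v$. So $v$ is special with posterior probability at most $(2g)^{j-1}/L\le96\gamma/\bar q$.

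Therefore the modified algorithm has $\mathbb E[Y]\le0.02k/\bar q$. As $Y$ is an integer, $Y>k/g$ implies $Y\ge\max\{1,k/g\}=k/\bar q$. This has probability at most $0.02$, and $0.02+0.054<0.1$. □

Theorems 4.6 and 5.2, together with Lemma 2.1(b) and (d), give our main result.

**Corollary 5.3.** *Consider IC or LT in the array model, with $n\le m\le n^2$ and $k\le t\le M$. The best guarantee attainable in time $O(t)$ at confidence $2/3$ lies between $\Omega(A(t)/\log n)$ and $O(A(t))$. If $k\ge320$ and $A(t)\le n^{-\varepsilon}$ for a fixed $\varepsilon>0$, it is $\Theta(A(t))$.*

## 6 EXTENSION TO UNRESTRICTED ACCESS

In Section 5, one out-degree query would reveal whether a center is special. One might therefore expect outgoing edges to restore the time bound $\alpha M/q$ of [2]. We show that in general they do not.

In the *unrestricted model*, the algorithm receives all nodes and edges for free, and a probe reveals the probability of any edge it names. This model can simulate incoming lists, outgoing lists, degree queries and pair queries.

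**Theorem 6.1.** *Let $n\le m\le n^2$, $t\le M$ and $1\le j\le J$. For every algorithm that makes at most $t$ probes in the unrestricted model, there is an IC instance with $n$ nodes and at most $m$ edges on which, with probability at least $0.9$, its ratio is*

$$O\big(\max\{\rho_j(t),\pi_{j+1}\}\cdot\log n\big).$$

Apart from the logarithm, the only change from Theorem 5.2 is that $\pi_{j+1}$ replaces $\pi_{j-1}$. For example, take $k=\sqrt n$ and $m=\Theta(n)$. Ratio $n^{-1/10}$ requires $n^{4/5}$ probes by [2]. Theorem 6.1 with $j=3$ shows that even $n^{13/15}$ probes give only $O(n^{-1/10}\log n)$.

**Parameters.** Let $\alpha=\max\{\rho_j(t),\pi_{j+1}\}$, $\gamma=10^{-10}$, $\ell=\lceil\ln n\rceil$ and $g=\lfloor\gamma/(\alpha\ell)\rfloor$. We may assume $g\ge2$. With $\bar q=\min\{k,g\}$, Lemma 2.1(a) gives

$$\phi\le\alpha\bar q^{-1/j},\qquad k/n\le\alpha^{j+1}/\bar q. \tag{6}$$

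In particular, $n\ge\gamma^{-2}$. Set

$$\Delta=\ell g,\quad B=10^4k\Delta,\quad H=gB,\quad N=\Big\lfloor\frac n{8\Delta}\Big\rfloor,\quad\xi=\frac{20k}N,\quad s=\lceil k\bar q^{-1/j}\rceil.$$

Then $s\le\min\{k,2k\bar q^{-1/j}\}$. By (6), $H\le10^4\gamma^2n\le n/8$, and

$$\xi g^j\ell\le320\,\ell^2g^{j+1}k/n\le320\gamma^2/\bar q\le10^{-4}/\bar q. \tag{7}$$

**The Graph.** There are $N$ *sources*, $H$ *gates* and $B$ *communities*. A source is a single node. A gate is a directed cycle on $W'=\lfloor n/(8H)\rfloor$ nodes, and a community is a directed cycle on $W=\lfloor n/(8B)\rfloor$ nodes. Each source draws $\Delta$ gates independently and uniformly, and has an edge into each gate drawn. All edges so far have probability 1. The remaining nodes are isolated.

Each gate also has $d=\lceil m/(256H)\rceil$ *exit edges*. They form a uniformly random subset of the $W'BW\ge n^2/(256H)$ pairs that lead from this gate to a community node. In all there are at most $n/2+m/256\le m$ edges.

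The following choices are independent and hidden from the algorithm:

- each source is *special* with probability $\xi$;
- each gate tosses a coin that shows heads with probability $1/g$;
- each gate picks one of its exit edges uniformly as its key.

A gate is *open* if its coin shows heads or it is adjacent to a special source. The key of an open gate has probability 1. All other exit edges have probability 0.

**Lemma 6.2.** *Each of the following holds with probability at least $0.99$.*

*(a) Every seed set with $Y$ special sources has ratio at most $40/g+6Y/k$.*

*(b) For every set $P$ of at most $s$ gates and every $1\le i\le j$, at most $2N(\Delta s/H)^i+2s\ell$ sources are adjacent to $i$ or more gates of $P$.*

Fix a topology that satisfies (b). A gate is *tested* when its key is first probed. The algorithm thus faces a group testing problem, in which it chooses the tests adaptively.

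To follow its progress, we let a referee maintain a set $P$ of gates, initially empty. Let $c_v$ be the number of gates of $P$ adjacent to source $v$. Once $c_v$ reaches $j$, the referee *exposes* $v$ by looking up whether it is special. A tested gate is *ignored* if it is adjacent to a special source that is already exposed. Otherwise, it joins $P$ if it is open. The referee *aborts* the process when $|P|=s$. The *history* consists of the key positions, the algorithm's random choices, and the test results and exposures so far.

**Lemma 6.3.** *Given any history in which $v$ is not yet exposed, $v$ is special with probability at most $\xi g^{c_v}$.*

*Proof.* The earlier history determines each test and exposure. So the likelihood of a history is the probability that the listed gates and sources have the listed states. Fix the states of all sources other than $v$, consistently with the history. Given also the state of $v$, the gates are independent.

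Only gates adjacent to $v$ are affected by its state. If one of them was found closed, $v$ is not special. An ignored gate is open in both cases. Each of the $c_v$ gates in $P$ is open with probability 1 if $v$ is special, and with probability at least $1/g$ if not. The likelihood ratio is therefore at most $g^{c_v}$, and Bayes' rule gives the claim. □

*Proof of Theorem 6.1.* For $1\le i\le j$, let $Y_i$ be the number of special sources whose count reaches $i$. Apply Lemma 6.3 at the moment a count reaches $i$, before any resulting exposure. Then sum over sources using Lemma 6.2(b). With $D=g\Delta s/H=s/(10^4k)$, we get

$$\mathbb E[Y_i]\le\xi g^i\big(2N(\Delta s/H)^i+2s\ell\big)=40kD^i+2\xi g^i\ell s. \tag{8}$$

By (7), $\sum_{i\le j}\mathbb E[Y_i]\le0.005s$.

By Lemma 5.1, at most $4t/d\le2048\phi H$ gates are tested in expectation. The coin of a newly tested gate is independent of the past. By (6), the expected number of tested gates that show heads is at most

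$$2048\phi B\le2048\cdot10^4\,\gamma k\phi/\alpha\le0.003s.$$

Every gate of $P$ either shows heads or raises the count of an unexposed special source to some $i\le j$. Hence $\mathbb E[|P|]\le0.008s$, and the referee aborts with probability at most $0.008$.

Let $Y$ be the number of special sources in the output, with $Y=0$ after an abort. At most $Y_j$ of them are exposed, and Lemma 6.3 applies to all unexposed sources in the output. By (7), (8) and $D\le2\cdot10^{-4}\bar q^{-1/j}$,

$$\mathbb E[Y]\le\mathbb E[Y_j]+k\xi g^{j-1}\le40kD^j+3k\xi g^j\ell\le0.009k/\bar q.$$

As in Section 5, $\Pr[Y>k/g]\le0.009$. Adding the abort probability and the failure probabilities in Lemma 6.2, the ratio is at most $46/g=O(\alpha\log n)$ with probability above $0.9$. Averaging gives one fixed instance. □

## 7 RELATED WORK

Kempe et al. [7] formulate influence maximization, and Borgs et al. [2] introduce reverse influence sampling. TIM [14], IMM [13] and OPIM-C [12] make this technique practical, with time bounds proportional to $k$. Guo et al. [5] stop reverse searches at seeds that are already selected. Zhang [15] stops them at random seeds drawn by degree, and Seddighin [11] caps their length. Both obtain nearly linear time for every $k$. Seddighin also shows that the algorithm of [2] can fall to ratio $\tilde O(k^{-1/4})$ when limited to nearly linear time. Other work studies the number of simulations [10], the cost of acquiring edges [4], and set cover in sublinear time [6].

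Several of our tools are borrowed. The degree term of $\mu$ and the integral in Lemma 4.3 follow [15]. The node $y$ adapts the sampled node of [2]. Multiplicative reweighting goes back to Littlestone [8] and Clarkson [3]. We use it with the large multiplier $1/b$, so that $j$ visits suffice to promote a node. Counting multiple collisions is a familiar route to sampling lower bounds [9], and Section 6 uses the setting of group testing [1].

## 8 CONCLUSION

For graphs stored as arrays of incoming edges, we have determined the best worst-case guarantee that OPIM can offer at constant confidence before the graph has been read. It is a staircase, up to a logarithmic factor in general, and up to a constant factor when it is polynomially small and $k$ is not tiny. Three questions remain open: whether the factor $j$ in Theorem 4.1 is necessary, how the guarantee depends on $\delta$ when $k=o(\log(1/\delta))$, and where the optimum for unrestricted access lies between Theorems 4.6 and 6.1.

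## A PROOFS

We use standard Chernoff bounds, including $\Pr[Z\ge x]\le2^{-x}$ for a binomial $Z$ and $x\ge6\,\mathbb E[Z]$.

*Proof of Lemma 2.1.* (a) The function $\alpha^j/q=\max\{\alpha^j/k,\alpha^{j+1}\}$ is strictly increasing in $\alpha$. It equals $\phi^j$ at $\rho_j(t)$ and $k/n$ at $\pi_j$.

(b) This is immediate from the definitions. They also show that $\pi_j\ge n^{-1/j}$ and that $\rho_j$ is nonincreasing in $j$.

(c) Since $\pi_J\ge1/2>A(t)$, we have $\rho_J\le A(t)$. Take the least $j$ with $\rho_j\le A(t)$. If $j>1$, then $\rho_{j-1}>A(t)$ forces $\pi_{j-1}\le A(t)$. If $j=1$, use $\pi_0\le A(t)$.

(d) Let $i=\lceil1/\varepsilon\rceil$, so that $\pi_i\ge A(t)$. For $i<j\le J$,

$$\min\{\rho_j,\pi_j\}\le\min\{\rho_i,A(t)\}\le\min\{\rho_i,\pi_i\}.$$

(e) Here $\pi_j=(k/n)^{1/(j+1)}$. Also $\rho_j=\phi^{j/(j+1)}$ unless both are below $1/k\le\pi_0$. Finally, each term with $j>J$ is at most $\rho_J\le2\min\{\rho_J,\pi_J\}$. □

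*Proof of Lemma 4.5.* Let $\kappa=\lceil12\ln(2n)\rceil$. Run ordinary reverse searches, with a clock that advances by $(d_v+1)/M$ at each visit to a node $v$. If some node is visited $\kappa$ times, return it. If instead a visit would take the clock past $\phi$, stop and return the node whose interval contains an independent uniform point of $[0,\phi)$. This takes $O(t+1)$ time.

Let $\sigma_1=\max_v\sigma(\{v\})\ge\mathrm{OPT}/k$, and let $\theta=\lceil2\kappa n/\sigma_1\rceil\le3\kappa n/\sigma_1$. Except with probability $e^{-\kappa/4}+n2^{-\kappa}<1/6$, the best node lies in at least $\kappa$ of the first $\theta$ RR sets, and no node of spread below $\sigma_1/18$ does. In that case the run ends within $\theta$ searches, and the first rule can only return a node of spread at least $\sigma_1/18$.

Let $\lambda=\phi\sigma_1/(18\kappa)$. In the first $\theta$ searches, nodes of spread below $\lambda$ advance the clock by at most $\theta\lambda/n\le\phi/6$ in expectation. So the second rule returns such a node within these searches with probability at most $1/6$. The output thus has spread at least $\lambda$ with probability at least $2/3$. □

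*Proof of Lemma 6.2.* (a) Except with probability $e^{-9}+e^{-20/3}+e^{-B/3}$, the number of special sources lies in $[k,40k]$ and at most $2B$ coins show heads. Then at most $3B$ gates are open, which is a fraction $3/g$ of all gates.

The draws of a non-special source are independent of the set of open gates, and at most $3\ell$ of them are open in expectation. Except with probability $n2^{-18\ell}$, every such source has at most $18\ell$ open gates. Since $\Delta W'\le\ell W$, every node other than a special source then has spread at most $20\ell W$. A special source has spread at most $1+\Delta(W'+W)\le3\Delta W$.

Now take the first $k$ special sources. Keys lead to independent uniform communities, so two of their $k\Delta$ draws reach the same community with probability at most $1/H+1/B\le2/B$. The expected number of such pairs is at most $10^{-4}k\Delta$. Except with probability $2\cdot10^{-4}$, these sources reach at least $k\Delta/2$ communities, and so $\mathrm{OPT}\ge k\Delta W/2$. The ratio is then at most

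$$\frac{20k\ell W+3Y\Delta W}{k\Delta W/2}=\frac{40}g+\frac{6Y}k.$$

The exceptional probabilities sum to less than $0.01$.

(b) It suffices to consider $|P|=s$. For fixed $P$ and $i$, each source qualifies independently with probability at most $(\Delta s/H)^i$. Let $Z$ count the sources that qualify, and let $\nu=N(\Delta s/H)^i$. Since $\mathbb E[e^Z]\le e^{(e-1)\nu}$, we have $\Pr[Z\ge2\nu+2s\ell]\le e^{-2s\ell}$. A union bound gives failure probability at most $jH^se^{-2s\ell}\le J/n<0.01$. □
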